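# How Long Can the Lion Run? The Planar $k$-Capture Time up to a Constant Factor, and a Dimension-Free Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete-time $k$-capture game, $n$ pursuers chase an equally fast evader in $\mathbb R^m$, and $k$ of them must reach it in the same round. Bopardikar and Suri proved that $n(1+d/c)^2$ rounds suffice when the evader starts in the interior of the pursuers' $k$-Hull. Here $d$ is the largest initial distance from a pursuer to the evader, and $c\in(0,1]$ measures how well the evader is surrounded. We prove two stronger results under the same hypothesis. In the plane, we determine the optimal capture time of every initial configuration up to an absolute constant factor. In particular, it is $O(1+d/c)$, whatever $n$ and $k$ are. In every dimension, $O(1+\min\{n,1/c\}\,d/c)$ rounds suffice. The implied constants are large, but they do not depend on $n$, $k$ or $m$.

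## 1 Introduction

We study how quickly $n$ pursuers can catch an evader in $\mathbb R^m$ when $k$ of them must arrive together. The two sides alternate moves of length at most one. No two players may share a location before the capture, so a pursuer that arrives early cannot sit on the evader and wait for the others. This is the *$k$-capture* game of Bopardikar and Suri [2].

The case $k=1$ belongs to the family of lion-and-man problems (see [9] for the discrete-time model). There the pursuers win exactly when the evader starts in the interior of their convex hull. Pshenichnyi [8] proved this in continuous time by parallel pursuit, with a time bound linear in the initial distances. Kopparty and Ravishankar [6] treated discrete time. For three pursuers in the plane and $k=1$, Casini and Garulli [3] determined the optimal capture time within a factor of two, and left larger teams for future work. Blagodatskikh [1] characterized when simultaneous multiple capture is possible in continuous time. Recent time bounds for an encircled evader [7] assume that the evader is slower.

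Our starting point is the main theorem of [2]. If the evader starts in the interior of the pursuers' $k$-Hull, it can be $k$-captured within $n(1+d/c)^2$ rounds, where $d=d_{\max}$ and $c=\cos\beta_{\max}$ in the notation of that paper. Its authors give a lower bound of order $d/c$ and ask for a better upper bound. Like parallel pursuit, their strategy is *orientation-preserving*: the direction from the evader to each pursuer never changes.

Let $T^*$ be the least number of rounds in which $k$-capture can be guaranteed. Assuming only that the evader starts in the interior of the $k$-Hull, we make three contributions.

First, in the plane,
$$\max\{1,\tau/2\}\le T^*\le 1+C\tau$$
for an absolute constant $C$. The parameter $\tau\le d/c$, defined in Section 2, is twice the length of the longest straight run that the evader can make before $k$ pursuers could intercept it. Thus running in a straight line is optimal for the evader up to a constant factor, for every $n$, $k$ and initial configuration.

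Second, in every dimension,
$$T^*\le\min\big\{1+nd/c,\ \lceil 2\cdot10^7\,d/c^2\rceil\big\}.$$
The first term is an easy adaptation of parallel pursuit, and it is always below the bound of [2]. The second term requires a new strategy, and it has no dependence on $n$, $k$ or $m$ other than through $c$ and $d$.

Third, orientation-preserving strategies can need $\Omega(nd/c)$ rounds in the plane. The planar result therefore requires pursuers to change their directions.

Section 2 gives the model, the lower bound and the analysis of orientation-preserving strategies. Section 3 treats the plane and Section 4 treats arbitrary dimension. These two sections are independent, and each has its own auxiliary notation. Section 5 lists what remains open.

## 2 Problem Formulation and a Lower Bound

In each round the evader $e$ moves by $su$, where $0\le s\le1$ and $u$ is a unit vector called the *heading*. If $s=0$, the heading is chosen arbitrarily. Each pursuer $p_i$ then moves a distance at most one, knowing the whole history.

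The evader is $k$-captured if at least $k$ pursuers are at its location at the end of a round. All players are at distinct points initially, and our strategies keep them so at the end of every round before the capture.

We work with relative positions $x_i=p_i-e=r_ia_i$, where $r_i>0$ is the *distance* of $p_i$ and the unit vector $a_i$ is its *direction*. A pursuer *holds* if it copies the evader's move, which leaves $x_i$ unchanged.

**Lemma 2.1 (Legal moves).** *Let $u$ be the heading, and consider a pursuer at $x=ra$.*

*(a) It can change $x$ to $x+v$ whenever*
$$\|v\|^2\le-\langle v,u\rangle. \tag{1}$$

*(b) If $r\le\langle a,u\rangle$, it can reach the evader. If also $r<1$, it can reach every point sufficiently close to the evader.*

**Proof.** The required step is $su+v$. By (1), $\|v\|\le1$. The function $\|su+v\|^2$ is convex in $s$. It equals $\|v\|^2$ at $s=0$ and is at most $1-\|v\|^2$ at $s=1$. This proves (a). For (b), take $v=-x$. Both endpoint values are below one when $0<r<1$. $\square$

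### 2.1 The Parameters and the Lower Bound

The $k$-Hull [4] is the set of points $y$ such that every closed half-space with $y$ on its boundary contains at least $k$ pursuers. We assume throughout that the evader starts in its interior, and we need no other relation between $k$, $n$ and $m$.

Write $\max_k$ for the $k$-th largest of $n$ numbers, and define
$$d=\max_i r_i,\qquad c=\min_{\|u\|=1}{\max}_k\,\langle a_i,u\rangle,\qquad \frac1\tau=\min_{\|u\|=1}{\max}_k\,\frac{\langle a_i,u\rangle}{r_i}.$$
For each $u$, the point $e+\delta u$ is in the $k$-Hull for small $\delta>0$, so at least $k$ pursuers have $\langle a_i,u\rangle>0$. By compactness, $c>0$. The definitions give
$$(\min_i r_i)/c\le\tau\le d/c .$$

The straight-line argument of [2] applies to every configuration.

**Proposition 2.2 (Lower bound).** *In every dimension, $T^*\ge\max\{1,\tau/2\}$.*

**Proof.** Let the evader run at full speed along a vector $u$ attaining the minimum that defines $\tau$. Pursuer $i$ can meet it at time $t$ only if $\|x_i-tu\|\le t$, that is, $\langle a_i,u\rangle/r_i\ge1/(2t)$. If $k$ pursuers satisfy this, then $1/\tau\ge1/(2t)$. $\square$

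### 2.2 Orientation-Preserving Strategies

**Proposition 2.3.** *(a) In every dimension, an orientation-preserving strategy achieves $k$-capture within $1+nd/c$ rounds.*

*(b) Let $n=2k+1$ pursuers form a regular polygon of circumradius $d$ centered at the evader in the plane. Against any orientation-preserving strategy, the evader can survive at least $(k+2)(d/(6c)-1)$ rounds.*

**Proof.** (a) In each round, consider the pursuers with $\langle a_i,u\rangle\ge c$. There are at least $k$ of them. If $k$ of them have $r_i\le c$, they capture.

Otherwise, those with $r_i>c$ reduce their distance by $c$, and those with $r_i\le c$ move to smaller positive distances that no other pursuer uses. The remaining pursuers hold. These moves satisfy (1) and keep the players distinct. Every round without capture contains a reduction by $c$, and each pursuer makes fewer than $d/c$ such reductions.

(b) Number the vertices cyclically. Every closed arc of length $2\pi k/n$ contains at least $k$ of the directions, and some open arc of that length contains only $k-1$. Hence $c=\sin(\pi/(2n))$.

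The evader plays stages $j=k,\dots,n$, each of $\lceil d/(6c)\rceil-1$ rounds. In stage $j$ it runs at full speed along the bisector $u$ of the arc $a_{j-k+1},\dots,a_j$. Only these $k$ pursuers have $\langle a_i,u\rangle>0$, and $\langle a_j,u\rangle=\sin(3\pi/(2n))\le3c$.

An orientation-preserving move that reduces $r_i$ by $\sigma>0$ needs $\|u-\sigma a_i\|\le1$, that is, $\sigma\le2\langle a_i,u\rangle$. So capture in stage $j$ requires $p_j$. This pursuer begins the stage at distance at least $d$ and gains at most $6c$ per round, so it cannot arrive during the stage. $\square$

## 3 Capture Time in the Plane

In this section $m=2$. The pursuit is divided into phases, each of which takes $O(\tau)$ rounds and either captures the evader or halves $\tau$.

The idea is as follows. A pursuer slightly behind the evader can shorten its distance by swinging towards the evader's tail. In the plane, such swings keep the evader surrounded, provided that the lines joining the evader to the pursuers keep their cyclic order and stay apart. A nearby pursuer in front can follow its line as it turns, but a distant one may be unable to. We show that distant pursuers in front seldom get in the way.

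### 3.1 Geometric Preliminaries

Let $\tau$ be computed from the positions at the start of a phase. If $\tau\le1$, then for every heading $k$ pursuers have $r_i\le\langle a_i,u\rangle$, and they capture at once. So let $\tau>1$.

Let $R_i$ be the distance of $p_i$ at the start of the phase, and put $\gamma_i=R_i/\tau$. Pursuers with $\gamma_i>1$ hold for the entire phase. From now on, "pursuer" means one with $\gamma_i\le1$. For every unit vector $w$, at least $k$ of these initially have $\langle a_i,w\rangle\ge\gamma_i$. Set
$$N=10^{22}\lceil\tau\rceil,\qquad T=6N,\qquad \omega=\frac1N,\qquad \mu=3^{-6},$$
$$\epsilon_i=\frac{\mu\gamma_i}{8T},\qquad M=3\cdot10^{-8}N,\qquad t_0=\frac{16M}{\mu}.$$
We will use the inequalities
$$(1-\omega)^T\ge\mu,\qquad \epsilon_i\le\omega,\qquad R_i\omega\le10^{-22},\qquad t_0+722M<N/1000 .$$

Fix a round with heading $u$. The *elevation* of $p_i$ is $\psi_i=\arcsin\langle a_i,u\rangle$. The pursuer is *in front* if $\psi_i\ge0$ and *behind* otherwise. Its *bearing* $\theta_i$ is the counterclockwise signed angle to $a_i$, measured from $u$ if it is in front and from $-u$ if it is behind. Thus $|\theta_i|=\pi/2-|\psi_i|$.

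**Definition 1 (Blocking).** A pursuer is *near* if $r_i\le\epsilon_i$, and *far* otherwise. A *blocker* is a far pursuer in front. A pursuer $p_i$ is *blocked* if some blocker, possibly $p_i$ itself, has its bearing in the closed interval between $0$ and $\theta_i$.

Define a map of $[-\pi/2,\pi/2]$ as follows. Fix $0$, $\pm\pi/2$ and the bearings of the blocked pursuers. Multiply all remaining bearings of pursuers by $1-\omega$. Interpolate linearly between these nodes. On each side of $0$, the multiplied nodes come before the fixed ones, so all slopes are at least $1-\omega$.

Applying this map to the bearings in both half-circles gives a homeomorphism $h$ of the circle of directions. It has three properties:

- it preserves cyclic order and satisfies $h(-a)=-h(a)$;
- it fixes the two directions perpendicular to $u$;
- it multiplies the length of every arc by at least $1-\omega$.

In particular, $h$ and $h^{-1}$ send half-circles to half-circles, and $h$ multiplies the angle between any two directions by at least $1-\omega$.

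### 3.2 A Strategy for $k$-Capture

**Algorithm 1 (One phase).** In each round $t=0,\dots,T-1$, if $k$ pursuers can reach the evader, they do so and the rest hold. Otherwise:

1. Every blocker makes a Slide move.
2. Every pursuer $p_i$ that is behind makes a Turn move, at rate $\epsilon_i$ if it is blocked and at rate $\omega$ if it is not.
3. Every near pursuer with $\psi_i\ge2\epsilon_i$ makes a Jump move.
4. Every near pursuer with $0\le\psi_i<2\epsilon_i$ holds.

**Definition 2 (Slide Move).** Change $x_i$ by $v=-\ell a_i-\kappa u$, where $\ell=\sqrt{r_i\epsilon_i}/4$ and $\kappa=r_i\epsilon_i/4$.

**Definition 3 (Turn Move).** To turn at rate $\lambda$, stay behind and multiply the bearing by $1-\lambda$. If $\lambda=\omega$ and $\psi_i\ge-1/5$, also multiply the distance by $1-3\omega$. Otherwise keep the distance.

**Definition 4 (Jump Move).** Move to direction $h(a_i)$ at a sufficiently small positive distance, less than $r_i$.

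To avoid co-location, the distance after a Slide or a nontrivial Turn may be reduced by a further, sufficiently small amount.

### 3.3 Proof of the Time Bound

We first show that the moves are legal and keep the evader surrounded. We then bound the number of rounds lost to blocking, and deduce that $\tau$ halves. "Time $t$" refers to the configuration after $t$ rounds of the phase without capture.

**Lemma 3.1 (Feasibility).** *The moves are legal, can be made without co-location, and never increase a distance. The new direction of a far pursuer is within angle $2\epsilon_i$ of $h(a_i)$ and within angle $2\omega$ of $a_i$. Each pursuer is a blocker in at most $M$ rounds without capture.*

**Proof.** We drop the index $i$.

*Slide.* Since $\langle a,u\rangle\ge0$ and $r\epsilon\le10^{-22}$,
$$\|v\|^2\le2\ell^2+2\kappa^2<\kappa\le-\langle v,u\rangle .$$
Since $r>\epsilon$, we have $\ell<r/4$. So the new relative position is nonzero, and the direction changes by at most $\arcsin(\kappa/(r-\ell))\le\epsilon$. The new distance is at most $r-\ell+\kappa\le r-\sqrt{r\epsilon}/8$, so $\sqrt r$ drops by at least $\sqrt\epsilon/16$. As no move increases $r$, the number of Slides is at most
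$$16\sqrt{R/\epsilon}=16\sqrt{48N\tau/\mu}\le3000\sqrt{N\tau}\le M .$$

*Turn.* Let $\delta=\lambda|\theta|$. If $\theta=0$, the pursuer holds. If $\theta\ne0$ and the distance is kept, then $\|v\|\le r\delta<|\theta|/2$, and
$$-\langle v,u\rangle=\|v\|\sin(|\theta|-\delta/2)\ge\|v\|\,|\theta|/2>\|v\|^2 .$$
If the distance is multiplied by $1-3\omega$, then $|\psi|\le1/5$ and $1.3\,\omega\le\delta\le1.6\,\omega$. Hence $\|v\|\le5r\omega$, and
$$-\langle v,u\rangle=r\big[(1-3\omega)\sin(|\psi|+\delta)-\sin|\psi|\big]\ge r\big[\delta\cos\tfrac14-\tfrac34\omega\big]\ge\frac{r\omega}2>\|v\|^2 .$$

*Jump.* Here $r\le\epsilon\le\sin2\epsilon\le\langle a,u\rangle$ and $r<1$, so Lemma 2.1(b) applies.

Slides and nontrivial Turns satisfy (1) strictly. So every pursuer that changes its relative position has infinitely many permitted destinations, and co-location can be avoided.

Finally, a far pursuer that is not blocked moves exactly to direction $h(a)$, turning by at most $\omega\pi/2$. A blocked far pursuer has $h(a)=a$ and turns by at most $\epsilon\pi/2$. $\square$

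In particular, a pursuer that is far at some time was far at all earlier times of the phase.

**Lemma 3.2 (The evader stays surrounded).** *At every time $t\le T$ and for every unit vector $w$, at least $k$ pursuers satisfy $\arcsin\langle a_i,w\rangle\ge\mu\gamma_i/2$. Consequently, every round without capture has a blocker.*

**Proof.** Say that the directions have *margins* $g_i>0$ if every half-circle contains $a_i$ at angular distance at least $g_i$ from both of its ends, for at least $k$ indices $i$. At time $0$ they have margins $\gamma_i$.

Rotating each $a_i$ by at most $2\epsilon_i$ reduces $g_i$ by at most $2\epsilon_i$. Applying $h$ to all the directions leaves margins $(1-\omega)g_i$, as we see by pulling a half-circle back by $h$.

In one round, each direction undergoes a rotation by at most $2\epsilon_i$, then $h$, and then another rotation by at most $2\epsilon_i$. This is immediate for steps 1–3. For step 4, rotate to the nearest direction perpendicular to $u$, which $h$ fixes, and then rotate back.

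By induction, the directions at time $t$ have margins
$$(1-\omega)^t\gamma_i-4t\epsilon_i\ge\mu\gamma_i/2 .$$
Taking $w=u$ gives $k$ pursuers with $\psi_i\ge2\epsilon_i$. If all of them are near, they can capture. Otherwise one of them is a blocker. $\square$

The slow Turns of blocked pursuers are needed for the next lemma.

**Lemma 3.3 (Far pursuers are not opposite).** *Let $p_i$ and $p_j$ be far at a time $t\ge t_0$, and put $\epsilon=\epsilon_i+\epsilon_j$. Then the angle $D(t)$ between $a_i$ and $-a_j$ is at least $3\epsilon$.*

**Proof.** By Lemma 3.1, every round $s<t$ satisfies
$$D(s+1)\ge(1-\omega)D(s)-2\epsilon .$$
If $D(s)\ge1$ for some $s\le t$, then $D(t)\ge\mu-2T\epsilon\ge\mu/2\ge3\epsilon$.

Suppose instead that $D(s)<1$ for all $s\le t$. In all but at most $2M$ rounds, both pursuers are behind. In such a round $|\theta_i-\theta_j|=\pi-D(s)>\pi-1$, so the two bearings have opposite signs and absolute values above $1/2$. The pursuers turn at rates at least $\epsilon_i$ and $\epsilon_j$, and therefore $D(s+1)\ge D(s)+\epsilon/2$.

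Unrolling these inequalities, with discount factors between $\mu$ and $1$, gives
$$D(t)\ge\epsilon\big(\mu(t-2M)/2-4M\big)\ge3M\epsilon\ge3\epsilon .\qquad\square$$

Call a round without capture *obstructed* if some far pursuer is both behind and blocked.

**Lemma 3.4 (Few obstructed rounds).** *At most $t_0+720M$ rounds are obstructed.*

**Proof.** Split the phase into $60$ windows of $N/10$ rounds, and split the circle of headings into six arcs of length $\pi/3$. This sorts the obstructed rounds $t\ge t_0$ into $360$ classes. We show that each class has at most $2M$ rounds.

Let $s$ be the last round of a class. In that round, some far pursuer $p_i$ is behind and is blocked by a blocker $p_j$. By symmetry, assume $0\le\theta_j\le\theta_i<\pi/2$. Measured from the heading $u(s)$, their directions have polar angles
$$\alpha_i(s)=\theta_i-\pi,\qquad \alpha_j(s)=\theta_j .$$
The interval $[\alpha_i(s),\alpha_j(s)]$ contains $0$, and its length lies in $(\pi/2,\pi]$.

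Follow these two real-valued angles backwards through the times $t\ge t_0$ of the window. Each changes by at most $2\omega$ per round, and so by at most $1/5$ in total. Put $L(t)=\alpha_j(t)-\alpha_i(t)$. Then $0<L(t)<2\pi$, and Lemma 3.3 gives $|L(t)-\pi|=D(t)\ge3\epsilon$.

Since $h$ preserves cyclic order and opposite directions, it preserves the sign of $L-\pi$ and multiplies its absolute value by at least $1-\omega$. The actual moves differ from $h$ by at most $2\epsilon<(1-\omega)D(t)$ in total. So $L-\pi$ never changes sign, and $L(t)<\pi$ at all these times.

Now let $t$ be any round of the class. The arc $[\alpha_i(t),\alpha_j(t)]$ contains a direction within $1/5$ of $u(s)$, and hence within $1/5+\pi/3<\pi/2$ of $u(t)$. The arc is shorter than $\pi$, so its two ends cannot both be behind. Thus $p_i$ or $p_j$ is a blocker in round $t$. By Lemma 3.1, this happens at most $2M$ times. $\square$

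**Lemma 3.5 (Halving).** *If the phase ends without capture, the new value of $\tau$ is at most half the old one.*

**Proof.** Let $p_i$ and $p_j$ be far at a time $t\ge3N$. By Lemmas 3.1 and 3.4, both have turned at rate $\omega$ in all but at most $t_0+722M<N/1000$ of the preceding rounds. When both turn at rate $\omega$, the angle between them is multiplied by $1-\omega$. In any other round it grows by at most $4\omega$. At time $t$ it is therefore at most
$$\pi e^{-2.999}+0.004<1/5 .$$

By Lemma 3.2, some far pursuer is in front in every round. So in every round $t\ge3N$, all far pursuers have $\psi_i\ge-1/5$. A pursuer that is still far at time $T$ has thus multiplied its distance by $1-3\omega$ at least $2.999N$ times, and it ends with
$$r_i\le e^{-8.997}R_i<R_i/8000 .$$
A near pursuer also has $r_i\le\epsilon_i<R_i/8000$.

By Lemma 3.2, for every unit vector $w$ there are now $k$ pursuers with
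$$\langle a_i,w\rangle\ge\sin\frac{\mu\gamma_i}2\ge\frac{\mu\gamma_i}4=\frac{R_i}{2916\,\tau}>\frac{2r_i}{\tau}.\qquad\square$$

We have arrived at the main result.

**Theorem 3.6.** *In the plane, suppose that the evader starts in the interior of the pursuers' $k$-Hull. Then, with $C=24\cdot10^{22}$,*
$$\max\{1,\tau/2\}\le T^*\le1+C\tau\le1+C\,d/c .$$

**Proof.** The lower bound is Proposition 2.2. For the upper bound, repeat Algorithm 1 while the current value of $\tau$ exceeds one. A phase that starts with value $\tau'>1$ takes at most $12\cdot10^{22}\tau'$ rounds. By Lemma 3.5, these values sum to at most twice the initial $\tau$. Once the value is at most one, a single further round suffices. $\square$

**Remark 3.7 (Tightness).** If all pursuers start at the same distance $d$, then $\tau=d/c$. So $T^*=\Theta(1+d/c)$ for every such planar configuration. The lower bound also holds if the $k$ pursuers may touch the evader at different times. In the plane, requiring them to arrive together therefore costs only a constant factor.

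## 4 Capture Time in Arbitrary Dimension

For $m\ge3$, a nonlinear map such as $h$ need not send hemispheres to hemispheres. We use linear maps instead. In each round, the pursuers contract their formation perpendicular to the heading, and pay for this with a much smaller backward drift.

Up to scale, the contraction is Shor's space dilation [10], which is also used in the rescaled perceptron algorithm [5]. Trading a slight change of orientation for a gain in distance is also the principle of the classical lion's move [9, 6].

### 4.1 A Strategy for $k$-Capture

In this section, $a_i$, $c$ and $d$ refer to the initial configuration. Set
$$T=\lceil2\cdot10^7d/c^2\rceil,\qquad \eta=\frac{c}{8T},\qquad b=\frac c{12}.$$
The pursuers keep their relative positions in the form
$$x_i=\rho_iB(a_i+\xi),$$
and they also maintain a number $\Phi$. Initially $\rho_i=r_i$, $B=I$, $\xi=0$ and $\Phi=1$.

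**Algorithm 2 (Contraction).** In each round $t=0,\dots,T-1$, with heading $u$, compute
$$z=B^\top u,\qquad \hat z=\frac z{\|z\|},\qquad q=\frac{\|z\|}\Phi,\qquad \sigma=\frac{cq}8,$$
$$\omega=\frac1{16}\sqrt{\frac{\eta q}d},\qquad \lambda=1-(1-\omega)^2 .$$
Call $p_i$ *favorable* if $\langle a_i,\hat z\rangle\ge c/2$. If $k$ favorable pursuers have $\rho_i\le\sigma$, the round is *final*: they move to the evader and the rest hold. Otherwise, the pursuers move to the positions given by the following updates.

1. Set $B'=B-\omega(I-uu^\top)B$, $\ \xi'=\xi-\eta\hat z$ and $\Phi'=(1-\lambda)\Phi+\lambda\|z\|^2$.
2. A favorable pursuer with $\rho_i>\sigma$ takes $\rho_i'=\rho_i-\sigma$.
3. A favorable pursuer with $\rho_i\le\sigma$ *parks*. It takes a positive $\rho_i'<\min\{\rho_i,\,2^{-T}c/8\}$ that differs from every other $\rho_j'$.
4. Every other pursuer keeps $\rho_i'=\rho_i$.

### 4.2 Proof of the Time Bound

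We first analyze the updates as a numerical recursion, and then verify that the resulting moves are legal. The main point is that the evader must keep changing $\hat z$, which limits how thin the formation can become.

At least $k$ pursuers are favorable in every round. So in a non-final round $\sigma<d$, which gives $\omega\le1/16$ and $\omega\le\lambda\le2\omega$. In particular, $B$ stays invertible. Direct computation gives
$$B'^\top u=z,\qquad B'^\top B'=(1-\lambda)B^\top B+\lambda zz^\top .$$
Define $F_0=1$, $Y_0=0$ and
$$F_{t+1}=(1-\lambda_t)F_t,\qquad Y_{t+1}=(1-\lambda_t)Y_t+\lambda_tz_tz_t^\top .$$
Then $Y_t$ is positive semidefinite, $B_t^\top B_t=F_tI+Y_t$, and $\Phi_t=F_t+\operatorname{tr}Y_t$. With $\|B\|$ denoting the operator norm, it follows that
$$F_t\le\|z_t\|^2\le\|B_t\|^2\le\Phi_t,\qquad \max\{\|z_t\|^2,(1-\lambda_t)\Phi_t\}\le\Phi_{t+1}\le\Phi_t\le1. \tag{2}$$
Hence $q_t\ge\sqrt{F_t}\ge2^{-T}$. A pursuer that has parked therefore satisfies $\rho_i\le\sigma$ in all later rounds.

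**Lemma 4.1 (The evader must turn).** *For a unit vector $w$, let $J$ be the set of non-final rounds with $\|\hat z_t-w\|\le c/2$. Then $\sum_{t\in J}\lambda_t\le1/8$.*

**Proof.** Assume that $J$ is nonempty. Some $k$ pursuers have $\langle a_i,w\rangle\ge c$, and they are favorable in every round of $J$. In the last round of $J$, one of them has $\rho_i>\sigma$. It has not parked, so its $\rho_i$ drops by $\sigma_t$ in every round $t\in J$. Thus $\sum_Jq_t\le8d/c$. By the Cauchy–Schwarz inequality,
$$\sum_J\lambda_t\le\frac18\sqrt{\frac\eta d}\sum_J\sqrt{q_t}\le\frac18\sqrt{\frac\eta d\cdot T\cdot\frac{8d}c}=\frac18 .\qquad\square$$

Let $y_1\ge\dots\ge y_m$ be the eigenvalues of $Y$, and define the potentials
$$\Psi=F\Phi+\sum_{j<l}y_jy_l,\qquad P=\Psi/F .$$
Both equal one initially.

**Lemma 4.2 (The potentials decrease).** *In a non-final round, $\Psi'\le(1-\lambda)\Psi$, and hence $P'\le P$. If $\|z\|^2\Phi\le\Psi/2$, then $P'\le(1-\lambda/2)P$.*

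**Proof.** Use $\sum_{j<l}y_jy_l=\frac12\big((\operatorname{tr}Y)^2-\operatorname{tr}Y^2\big)$ and expand the updates. This gives
$$\Psi'=(1-\lambda)\big[(1-\lambda)\Psi+\lambda Q\big],\qquad Q=\|z\|^2\Phi-z^\top Yz .$$
We have $z^\top(B^\top B)^{-1}z=\|u\|^2=1$. So in an orthonormal eigenbasis of $Y$, the squared coordinates of $z$ are $(F+y_j)\pi_j$, with $\pi_j\ge0$ and $\sum_j\pi_j=1$. Consequently,
$$Q=\sum_j\pi_j(F+y_j)(\Phi-y_j)=\sum_j\pi_j\big[F\Phi+y_j(\operatorname{tr}Y-y_j)\big]\le\Psi .$$
Also $Q\le\|z\|^2\Phi$. Since $F'=(1-\lambda)F$, both claims follow. $\square$

**Lemma 4.3 (The formation is not too thin).** *At all times, $\Psi\ge b^2\Phi^2$. Consequently, $1/q\le\sqrt P/b\le1/b$.*

**Proof.** Fix a time $t$. If $F\ge\Phi/2$, then $\Psi\ge\Phi^2/2$. So assume that $\operatorname{tr}Y\ge\Phi/2$. We can write
$$Y=\sum_{s<t}\nu_s\hat z_s\hat z_s^\top,\qquad \nu_s=\lambda_s\|z_s\|^2\prod_{s<j<t}(1-\lambda_j).$$
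By (2), $\nu_s\le\lambda_s\Phi_t$.

Let $w$ be a unit eigenvector for $y_1$. By Lemma 4.1, the rounds with $\hat z_s$ within distance $c/2$ of $w$ or $-w$ have total weight at most $\Phi/4$. The other rounds have total weight at least $\Phi/4$, and each satisfies $1-\langle\hat z_s,w\rangle^2\ge c^2/8$. Hence
$$\operatorname{tr}Y-y_1=\sum_{s<t}\nu_s\big(1-\langle\hat z_s,w\rangle^2\big)\ge\frac{c^2\Phi}{32}.$$
It follows that
$$\Psi\ge\frac12\sum_jy_j(\operatorname{tr}Y-y_j)\ge\frac12\operatorname{tr}Y\,(\operatorname{tr}Y-y_1)\ge\frac{c^2\Phi^2}{128}\ge b^2\Phi^2 .$$
Finally, $1/q\le\Phi/\sqrt F\le\sqrt P/b$, and $P\le1$ by Lemma 4.2. $\square$

**Lemma 4.4 (Feasibility).** *All moves of Algorithm 2 are legal, and no co-location occurs before a final round.*

**Proof.** We always have $\|\xi\|\le c/8$. Fix a pursuer, and put $g=a_i+\xi$ and $g'=a_i+\xi'$. Both have norm at most $9/8$. In a non-final round, its relative position changes by $v_1+v_2$, where
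$$v_1=-\rho_i\big[\omega(I-uu^\top)Bg+\eta B'\hat z\big],\qquad v_2=-\delta B'g',\qquad \delta=\rho_i-\rho_i'\in[0,\sigma].$$

By Lemma 4.3 and the choice of $T$, we have $\eta d\le b/4\le q/4$. Hence $\eta\le\frac12\sqrt{\eta q/d}$. Using (2) and $\rho_i\le d$, we get
$$\|v_1\|^2\le\rho_i^2\Phi\big(\tfrac98\omega+\eta\big)^2\le\tfrac12\rho_i\eta\|z\|=-\tfrac12\langle v_1,u\rangle .$$
If $\delta>0$, the pursuer is favorable, so $\langle g',\hat z\rangle\ge3c/8$. Therefore
$$\|v_2\|^2\le\tfrac{81}{64}\delta\sigma\Phi=\tfrac{81}{512}\delta c\|z\|\le\tfrac3{16}\delta c\|z\|\le-\tfrac12\langle v_2,u\rangle .$$
Since $\|v_1+v_2\|^2\le2\|v_1\|^2+2\|v_2\|^2$, the sum satisfies (1).

In a final round, apply the estimate for $v_2$ with $B$, $g$ and $\delta=\rho_i$. It shows that each of the $k$ chosen pursuers can reach the evader.

It remains to exclude co-location. The matrix $B$ is invertible and $\|\xi\|<1$, so $x_i\ne0$. Each ray from $-\xi$ meets the unit sphere once, so $x_i=x_j$ would force $a_i=a_j$ and $\rho_i=\rho_j$. But pursuers with the same initial direction are favorable in the same rounds, and the updates keep their values of $\rho$ distinct. $\square$

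**Theorem 4.5.** *In $\mathbb R^m$, suppose that the evader starts in the interior of the pursuers' $k$-Hull. Then*
$$T^*\le\min\big\{1+nd/c,\ \lceil2\cdot10^7\,d/c^2\rceil\big\}.$$

**Proof.** The first bound is Proposition 2.3(a). For the second, suppose that none of the $T$ rounds of Algorithm 2 is final. We claim that
$$\sum_{t<T}\lambda_tq_t^{-1/2}\le24\,b^{-1/2}. \tag{3}$$

First consider the rounds with $\|z\|^2\Phi\le\Psi/2$. For these, Lemmas 4.2 and 4.3 give
$$\lambda_tq_t^{-1/2}\le b^{-1/2}\lambda_tP_t^{1/4}\le8b^{-1/2}\big(P_t^{1/4}-P_{t+1}^{1/4}\big).$$
As $P$ starts at one and never increases, these rounds contribute at most $8b^{-1/2}$.

In the other rounds, $q^{-2}<2\Phi^3/\Psi$. Put $S=\Psi/b^2$. Since $\Phi\le\min\{1,\sqrt S\}$,
$$q^{-1/2}\le2^{1/4}b^{-1/2}\min\{S^{-1/4},S^{1/8}\}.$$
In every round $S_{t+1}\le(1-\lambda_t)S_t$, and therefore
$$\lambda_tS_t^{1/8}\le8\big(S_t^{1/8}-S_{t+1}^{1/8}\big),\qquad \lambda_tS_t^{-1/4}\le4\big(S_{t+1}^{-1/4}-S_t^{-1/4}\big).$$
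Summing the first inequality over the rounds with $S_t\le1$ gives at most $8$. The rounds with $S_t>1$ form an initial segment. Summing the second inequality over all but the last of them gives at most $4$, and the last has $\lambda_tS_t^{-1/4}\le1$. So the other rounds contribute at most $13\cdot2^{1/4}b^{-1/2}<16b^{-1/2}$. This proves (3).

On the other hand, every term of (3) is at least $\omega_tq_t^{-1/2}=\frac1{16}\sqrt{\eta/d}$. Substituting $\eta=c/(8T)$ and $b=c/12$ yields
$$T\le2048\cdot6912\,d/c^2<1.5\cdot10^7\,d/c^2,$$
which contradicts the choice of $T$. So some round is final, and by Lemma 4.4 it ends in $k$-capture. $\square$

## 5 Closing Remarks

For an evader starting in the interior of the $k$-Hull, we have shown that the planar $k$-capture time is $\Theta(1+\tau)$. In every dimension, we have given a bound that is linear in $d$ and has no factor depending on the number of pursuers or the dimension.

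Two questions remain. First, our constants were chosen to simplify the proofs, and the planar one is far too large for practical use. We do not know its best value. Second, we have not shown that Theorem 4.5 is optimal for $m\ge3$. When all pursuers start at the same distance, it is within a factor $O(\min\{n,1/c\})$ of the lower bound. Whether $T^*=O(1+\tau)$ holds in $\mathbb R^3$, uniformly in $n$ and $k$, is left open.
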